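# A Sharp Upper Bound on Optimal Solutions to the Sensor Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Morrison and Martonosi (2011) show that a set of traffic sensors can supply enough equations to determine the flow on a road network and still fail, because the equations are dependent. We ask how many sensors such dependence can force. For every connected two-way network with $k\ge2$ centroids and every choice of positive turning ratios, we prove that $\lfloor k/2\rfloor$ sensors suffice. In fact, the optimum is at most the largest number of vertex-disjoint paths joining pairs of centroids. If one-way streets are allowed and the network is strongly connected, $\lceil k/2\rceil$ sensors suffice. Both bounds in terms of $k$ are attained for every $k\ge2$, and for rational turning ratios a placement meeting them can be found in polynomial time. In general the placement must depend on the values of the ratios: one that works for all positive ratios can require $k-1$ sensors.

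## 1 Introduction

A city that wants to know the traffic on all of its roads will try to count cars at a few intersections and compute the rest. The computation uses the known proportions in which traffic leaves each intersection. It also uses conservation of flow, which holds everywhere except at the *centroids*, where trips begin and end. Bianco et al. (2001) named the search for a smallest adequate set of intersections the Sensor Location Problem (SLP). Bianco et al. (2006) prove that it is NP-complete and solve it on special classes of graphs. Lovisari et al. (2015) treat a related model with sensors on individual links.

Morrison and Martonosi (2011) show that counting equations does not tell us whether a placement works. They prove that the unmonitored centroids must be joined to the neighbors of the sensors by vertex-disjoint paths. This condition is sufficient when the unmonitored components are trees, but on a cycle the contributions of two centroids can cancel. Their results concern a given placement. We ask what cancellation does to the optimum: *if the turning ratios are as unfavorable as possible, how many sensors can a network with $k$ centroids require?* Monitoring every centroid always works, and we know of no earlier general bound that improves on this by a constant factor.

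For positive turning ratios and $k\ge2$, we show that the answer is exactly $\lfloor k/2\rfloor$ on connected two-way networks and exactly $\lceil k/2\rceil$ on strongly connected networks. Trees already attain the first value. Thus cancellation can raise the optimum of a particular network from $1$ to $\lfloor k/2\rfloor$, but it never makes the worst case worse than it is for trees. When every vertex is a centroid, SLP is the dominating set problem, and our bounds reduce to those of Ore (1962) and Lee (1998). Their combinatorial proofs cannot carry over, because a placement chosen from the graph and its centroids alone may need $k-1$ sensors.

We fix notation in Section 2 and give the lower-bound examples in Section 3. Section 4 restates SLP in terms of vectors, so that the matroid parity theorem of Lovász (1980) applies. Section 5 proves the bound for strongly connected networks, and Section 6 sharpens it for two-way networks. Section 7 gives the algorithm and an extension to turn restrictions, and Section 8 concludes.

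## 2 Definitions

A **network** is a strongly connected directed graph $G=(V,A)$ with at least two vertices and no loops or parallel arcs, together with a set $B\subseteq V$ of $k\ge1$ **centroids**. It is **two-way** if $uv\in A$ implies $vu\in A$. An **edge** is an unordered pair of vertices joined by an arc in at least one direction, and $E$ is the set of edges. Components always refer to the undirected graph $(V,E)$.

Each arc has a known **turning ratio** $c_{uv}>0$, with $\sum_v c_{uv}=1$ for each $u$. As in the matrix formulation of Morrison and Martonosi, these fix the proportions of the outgoing flow. If $x_u$ is the total flow out of $u$, then arc $uv$ carries $f_{uv}=c_{uv}x_u$. We call $x\in\mathbb R^V$ a **flow** if

$$x_v=\sum_{u:\,uv\in A}c_{uv}x_u\qquad\text{for all }v\notin B. \tag{1}$$

At a centroid, the difference between the two sides is the unknown balancing flow.

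A sensor at $m$ reveals the flow on every arc into or out of $m$. Equivalently, it reveals $x$ on the set $N[m]$ consisting of $m$ and its in-neighbors. We write $N[M]=\bigcup_{m\in M}N[m]$.

**Definition 2.1.** A set $M\subseteq V$ **determines the flow** if the only flow vanishing on $N[M]$ is zero. The least size of such a set is $\sigma=\sigma(G,B,c)$.

By strong connectivity there is a positive vector $\pi$ satisfying (1) at every vertex. Adding a large multiple of $\pi$ makes any flow positive, so nothing changes if we consider only positive flows.

## 3 Two examples

We first show how far cancellation can move the optimum.

**Proposition 3.1.** *For every $k\ge2$ there is a planar two-way network with $k$ centroids on which one sensor suffices for almost all turning ratios, but at least $\lfloor k/2\rfloor$ are needed when traffic splits equally at every vertex.*

*Proof.* Take a hub $o$ and $\lfloor k/2\rfloor$ blocks $\{u_j,u_j',b_j,b_j'\}$. Join each of $u_j,u_j'$ to each of $o,b_j,b_j'$. The centroids are all the $b_j$ and $b_j'$, together with $o$ if $k$ is odd.

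If a flow vanishes on $N[o]$, then (1) at $u_j$ and $u_j'$ gives two homogeneous equations in $x_{b_j}$ and $x_{b_j'}$. Their determinant is $c_{b_ju_j}-c_{b_j'u_j}$. So $\{o\}$ determines the flow whenever these differences are all nonzero.

With equal splitting, the vector with $x_{b_j}=1$, $x_{b_j'}=-1$ and all other entries zero is a flow. Only a sensor in block $j$ detects it, so every block needs a sensor. ∎

If we delete the vertices $u_j'$, the network becomes a tree, and the last paragraph of the proof applies for all turning ratios.

The next example shows that the upper bounds we seek cannot be met without looking at the ratios.

**Proposition 3.2.** *For every $k\ge2$ there is a two-way network with $k$ centroids on which every set of at most $k-2$ sensors fails for some positive turning ratios.*

*Proof.* Start with vertices $v_{ij}$ for $1\le i,j\le k$, and edges $v_{ii}v_{ij}$ and $v_{ij}v_{ji}$ for $i\ne j$. Replace each vertex by two copies, and each edge by all four edges between the copies of its ends. Make one copy of each $v_{ii}$ a centroid. Say that the copies of $v_{ij}$ have type $i$.

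If $|M|\le k-2$, there are two types $i,j$ with no sensor. Name the copies of $v_{ii},v_{ij},v_{ji},v_{jj}$, in this order, $p_t$ and $n_t$ for $t=0,1,2,3$, so that $p_0$ and $n_3$ are centroids. Put $h(p_t)=4-t$ and $h(n_t)=-1-t$, and put $h=0$ elsewhere. These eight vertices and all their neighbors have type $i$ or $j$, so $h$ vanishes on $N[M]$.

Every vertex other than $p_0$ and $n_3$ either has the same value as all its neighbors, or has both a higher and a lower neighbor. We can therefore choose transition probabilities $q_{vu}$, positive exactly on the arcs, with $h(v)=\sum_u q_{vu}h(u)$ for all $v\ne p_0,n_3$. Let $\pi$ be their stationary distribution, and use the turning ratios $c_{uv}=\pi_vq_{vu}/\pi_u$. Then $x_v=\pi_vh(v)$ is a nonzero flow vanishing on $N[M]$. ∎

## 4 SLP and spanning sets of vectors

Return to an arbitrary network, and let $q_{vu}=\pi_uc_{uv}/\pi_v$ for $uv\in A$. These are the transition probabilities of an irreducible random walk that follows arcs in reverse. We call it the **backward walk**.

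Let $\phi_b(v)$ be the probability that $b$ is the first centroid visited by the backward walk from $v$, counting time $0$. This assigns to each vertex a vector $\phi(v)=(\phi_b(v))_{b\in B}$ in $X=\mathbb R^B$. Its coordinates are nonnegative and sum to $1$. The centroids receive the unit vectors, and

$$\phi(v)=\sum_u q_{vu}\phi(u)\qquad\text{for all }v\notin B. \tag{2}$$

This is a convex embedding of the kind used by Tutte (1963) and Linial et al. (1988).

For a set $T$ of vertices, $\langle T\rangle$ is the span of their vectors. For a family $F$ of pairs of vertices, $\langle F\rangle$ is the span of the vectors of all vertices in these pairs. Stopping the walk at its first visit to $T\cup B$ shows that

$$\phi(v)\in\langle T\cup(B\cap C)\rangle\qquad\text{if $v$ lies in a component $C$ of $G-T$.} \tag{3}$$

**Lemma 4.1.** *A set $M$ determines the flow if and only if $\langle N[M]\rangle=X$.*

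*Proof.* Put $h(v)=x_v/\pi_v$. Then (1) says that $h(v)=\sum_uq_{vu}h(u)$ for $v\notin B$. By the maximum principle, such a function is determined by its values $y\in\mathbb R^B$ on $B$, and it equals $y\cdot\phi(v)$. A nonzero flow vanishing on $N[M]$ is therefore the same as a nonzero $y$ orthogonal to $\langle N[M]\rangle$. ∎

For example, if $k\ge2$ then $M=B\setminus\{b\}$ always works. Indeed, the next-to-last vertex $u$ on a shortest directed path from $b$ to $M$ lies in $N[M]$ and has $\phi_b(u)>0$. So the value $k-1$ in Proposition 3.2 is the exact worst case for placements that ignore the ratios.

Call a pair of vertices **visible** if it is contained in some $N[m]$. One sensor reads both vectors of a visible pair, and every edge is visible. This suggests choosing many edges whose vectors are independent.

**Definition 4.2.** For a subspace $K\subseteq X$ and a family $F$ of pairs, let $r_K(F)=\dim(K+\langle F\rangle)-\dim K$. The family is **independent modulo $K$** if $r_K(F)=2|F|$. Let $\nu_K(F)$ be the largest size of a subfamily that is independent modulo $K$, and let $\nu=\nu_{\{0\}}(E)$.

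Clearly $\nu\le\lfloor k/2\rfloor$. We use the linear matroid parity theorem, applied in the quotient $X/K_0$.

**Theorem 4.3 (Lovász, 1980).** *For every subspace $K_0\subseteq X$ and every family $F$ of pairs,*

$$\dim K_0+\nu_{K_0}(F)=\min\Big\{\dim K+\sum_i\big\lfloor r_K(F_i)/2\big\rfloor\Big\}, \tag{4}$$

*where the minimum is over subspaces $K\supseteq K_0$ and partitions $\{F_i\}$ of $F$.*

Pairs of rank less than two modulo $K_0$ may be included, since they cost nothing as singleton classes. We also need the standard relation between packing and covering (see Lovász and Plummer, 1986).

**Lemma 4.4.** *If $K+\langle F\rangle=X$, then the least size of a subfamily $F'$ with $K+\langle F'\rangle=X$ is $k-\dim K-\nu_K(F)$.*

*Proof.* To attain this size, take a largest subfamily independent modulo $K$ and add one pair for each missing dimension. Conversely, add the pairs of any such $F'$ to $K$ one at a time. Those that raise the dimension by two are independent modulo $K$, so $k-\dim K\le|F'|+\nu_K(F)$. ∎

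Covering by edges thus costs $k-\nu$, which is at least $k/2$ and can be $k-1$. We will show that sensors achieve essentially the smaller number $\nu$.

## 5 A bound for strongly connected networks

Call the network, with its turning ratios, **critical** if $k=2\nu+1$ and for every vertex $v$ there are $\nu$ edges whose vectors form a basis of $X$ together with $\phi(v)$.

**Theorem 5.1.** *For every network with positive turning ratios, either $\sigma\le\nu$, or the network is critical and $\sigma\le\nu+1$. In particular, $\sigma\le\lceil k/2\rceil$.*

The bound is attained by a directed cycle on $k\ge 2$ vertices with $B=V$, where each sensor sees two vertices.

The theorem is false for arbitrary vectors on a connected graph. For instance, give the vertices of a long path vectors in a fixed plane, and attach $k-2$ widely spaced leaves pointing in new directions. Then at least $k-2$ neighborhoods are needed to span. The first of our two lemmas is where the positivity of the turning ratios excludes this.

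**Lemma 5.2.** *Every nonempty $Z\subseteq V$ contains a set $M_0$ of $\dim\langle Z\rangle$ vertices such that $\langle M_0\rangle=\langle Z\rangle$ and $N[M_0]$ meets every component of $G-Z$ that contains a centroid.*

*Proof.* Put $Z_0=Z\setminus B$ and $B'=B\setminus Z$. For $z\in Z$ and $w\in Z\cup B$, let $p(z,w)$ be the probability that the backward walk from $z$ makes its first visit to $Z\cup B$ after time $0$ at $w$. Define three matrices with rows indexed by $z\in Z_0$:

$$P=\big(p(z,w)\big)_{w\in Z_0},\qquad \Psi=\big(p(z,b)\big)_{b\in B'},\qquad \Phi=\big(\phi_b(z)\big)_{b\in B'}.$$

For $z\in Z_0$ we have $\phi(z)=\sum_wp(z,w)\phi(w)$. Reading the coordinates in $B'$ gives

$$(I-P)\Phi=\Psi .$$

The walk reaches $B$ with probability one, so $P^n\to0$. Since $P$ is nonnegative, the same holds for each of its principal submatrices. Hence every principal submatrix of $I-P$ is nonsingular. In particular, $\Phi$ and $\Psi$ have the same rank, namely $s=\dim\langle Z\rangle-|Z\cap B|$.

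We claim that some $M_1\subseteq Z_0$ indexes a row basis of both $\Phi$ and $\Psi$. By the matroid intersection theorem (Edmonds, 1970), the largest number of rows independent in both matrices is

$$\min_{Y\subseteq Z_0}\big(\operatorname{rank}\Phi_Y+\operatorname{rank}\Psi_{Z_0\setminus Y}\big),$$

where subscripts select rows. Suppose some $Y$ gives a value below $s$. The column space of $\Phi$ has dimension $s$, so it contains a vector $\xi\ne0$ such that $\xi$ vanishes on $Y$ and $(I-P)\xi$ vanishes on $Z_0\setminus Y$. Then the principal submatrix of $I-P$ on $Z_0\setminus Y$ is singular. This contradiction proves the claim.

Let $M_0=M_1\cup(Z\cap B)$. Since $M_1$ is a row basis of $\Phi$, the vectors of $M_0$ form a basis of $\langle Z\rangle$.

Now let $C$ be a component of $G-Z$ containing a centroid. Take a shortest backward path from $Z$ to $B\cap C$, say from $z$ to $b$. All its vertices after $z$ lie in $C$, and only the last of these is a centroid. Hence $p(z,b)>0$. If $z\in B$, then $z\in M_0$. Otherwise column $b$ of $\Psi$ is nonzero, so it is nonzero somewhere on the row basis $M_1$. In either case $p(m,b)>0$ for some $m\in M_0$. There is then a backward walk from $m$ to $b$ that never returns to $Z$. Its first step goes to a vertex of $N[m]\cap C$. ∎

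The second lemma supplies the right set $Z$. By (4), the quantity $\dim K+\nu_K(E)$ does not decrease as $K$ grows, and it equals $\nu$ at $K=\{0\}$. Call $K$ **tight** if $\dim K+\nu_K(E)=\nu$. Every subspace of a tight subspace is tight.

**Lemma 5.3.** *Let $K_0$ be maximal among the tight subspaces of the form $\langle T\rangle$ with $T\subseteq V$, and let $Z=\{v:\phi(v)\in K_0\}$. If $R\subseteq V$ meets every component of $G-Z$, then there is a set $F$ of at most $\nu-\dim K_0$ edges with $K_0+\langle R\rangle+\langle F\rangle=X$.*

*Proof.* We follow the usual route from the Tutte–Berge formula to factor-critical components. Among the minimizers of (4) for $K_0$ and $E$, choose $K$ and $\{E_i\}$ with $\dim K$ largest and, subject to this, with the fewest classes. Writing $r_i=r_K(E_i)$, we have

$$\dim K+\sum_i\lfloor r_i/2\rfloor=\nu. \tag{5}$$

Since $\nu_K(E)\le\sum_i\lfloor r_i/2\rfloor$, the subspace $K$ is tight. If $\phi(v)\in K$, then $K_0+\mathbb R\phi(v)$ is also tight, so $\phi(v)\in K_0$ by maximality. Thus $\phi(v)\notin K$ for every $v\notin Z$.

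*Step 1.* Let $a\in(K+\langle E_i\rangle)\setminus K$. We claim that $\nu_{K+\mathbb Ra}(E_i)\ge\lfloor r_i/2\rfloor$. If not, Theorem 4.3 gives a subspace $K'\supseteq K+\mathbb Ra$ and a partition $\{E_{ij}\}_j$ of $E_i$ with

$$\dim K'+\sum_j\lfloor r_{K'}(E_{ij})/2\rfloor\le\dim K+\lfloor r_i/2\rfloor .$$

The other classes satisfy $r_{K'}(E_l)\le r_l$. Replacing $K$ by $K'$ and $E_i$ by its parts therefore gives a minimizer with a larger subspace, a contradiction.

Because $r_{K+\mathbb Ra}(E_i)=r_i-1$, the claim shows that $r_i$ is odd. It also gives a set $F_i\subseteq E_i$ of $\lfloor r_i/2\rfloor$ edges with

$$K+\mathbb Ra+\langle F_i\rangle=K+\langle E_i\rangle. \tag{6}$$

*Step 2.* Suppose a vertex outside $Z$ lies on edges of two classes $E_i$ and $E_j$. Then $r_i$ and $r_j$ are odd by Step 1, and $r_K(E_i\cup E_j)\le r_i+r_j-1$. Merging the two classes does not increase the left side of (5), which contradicts the choice of partition. Hence all edges meeting a given component of $G-Z$ lie in one class.

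*Step 3.* A class with $r_i>0$ has an edge with an end outside $Z$. By Step 2, it has an edge with an end $v_i\in R\setminus Z$. Apply (6) with $a=\phi(v_i)$ for each such class, and put

$$U=K_0+\langle R\rangle+\sum_i\langle F_i\rangle .$$

Since $\langle E\rangle=X$, we have $U+K=X$. Since $K_0\subseteq U\cap K$, the codimension of $U$ is at most $\dim K-\dim K_0$. Add one further edge for each missing dimension. By (5), at most $\nu-\dim K_0$ edges have been used in all. ∎

*Proof of Theorem 5.1.* Take $K_0$ and $Z$ as in Lemma 5.3, so that $K_0=\langle Z\rangle$.

Suppose first that $Z\ne\varnothing$. Every component of $G-Z$ contains a centroid, since otherwise (3) would put its vectors in $K_0$. Lemma 5.2 therefore gives a set $M_0$ of $\dim K_0$ vertices such that $\langle M_0\rangle=K_0$ and $R=N[M_0]$ meets every component. Place sensors on $M_0$, and add one sensor for each edge supplied by Lemma 5.3. These at most $\nu$ sensors determine the flow by Lemma 4.1.

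Suppose next that $Z=\varnothing$. Then Lemma 5.3 applies with $R=\{v\}$ for every vertex $v$, and it shows that $k\le2\nu+1$. If $k=2\nu$, a largest independent set of edges spans $X$, so $\sigma\le\nu$. If $k=2\nu+1$, the network is critical, and a sensor at $v$ together with one for each of the $\nu$ edges gives $\sigma\le\nu+1$. ∎

To illustrate, take the network of Proposition 3.1 with $k$ even and equal splitting. Here $\phi(u_j)=\phi(u_j')$, and $\phi(o)$ is the average of these $k/2$ independent vectors. Their span is a maximal tight subspace, with $Z=V\setminus B$. The vectors of $o,u_2,\dots,u_{k/2}$ form a basis of it, but sensors there miss the first block. Lemma 5.2 instead selects one of $u_j,u_j'$ from every block, and this placement is optimal.

## 6 A sharp bound for two-way networks

On two-way networks the extra sensor in the critical case can be saved.

**Theorem 6.1.** *For every two-way network with $k\ge2$ centroids and positive turning ratios,*

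$$\sigma\le\nu\le\lfloor k/2\rfloor .$$

By Proposition 3.1, equality can hold throughout for every $k\ge2$. For the proof we must find one sensor that reads three vectors while each of the others still reads two. We need two lemmas. Call an edge $uv$ **proper** if $\phi(u)\ne\phi(v)$.

**Lemma 6.2.** *In a two-way network, the graph formed by the proper edges and their ends has at most one component.*

*Proof.* Let $J$ be a component of that graph, and let $v\in J$ be a non-centroid. Cancel the terms of (2) that come from edges that are not proper. This expresses $\phi(v)$ as an average, with positive weights, of the vectors of all its neighbors in $J$. So if a coordinate attains its maximum over $J$ at $v$, it attains it at those neighbors too.

If $J$ contained no centroid, every coordinate would be constant on $J$, which is impossible because $J$ has a proper edge. Thus $J$ contains a centroid. For a centroid $b\notin J$, the coordinate $\phi_b$ vanishes at the centroids of $J$, so by the same argument it vanishes on all of $J$. The vectors of $J$ are therefore supported on $B\cap J$. In particular, vertices in different components have different vectors.

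Suppose there are at least two components, and take a shortest path of $G$ joining two different ones. It has no proper edge, so its ends have the same vector. This is a contradiction. ∎

The next lemma concerns ordinary matchings. When the matrix has one nonzero entry in each row, it follows from the theorem of Kotzig (1959) that a unique perfect matching contains a bridge. We need it for arbitrary skew-symmetric matrices.

**Lemma 6.3.** *Let $\Gamma$ be a nonempty connected graph, and let $D$ be a real skew-symmetric matrix indexed by its vertices, with no zero row. Then $\Gamma$ has a nonempty matching whose vertex set indexes a nonsingular principal submatrix of $D$.*

*Proof.* We use induction on the number of vertices, which is at least two because $D$ has zero diagonal. Choose a vertex $l$ such that $\Gamma-l$ is connected, and a neighbor $p$ of $l$. If $D_{pl}\ne0$, the edge $pl$ suffices.

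Otherwise let $Y$ be the set of vertices whose row has its only nonzero entry in column $l$. Then $p,l\notin Y$. Form $\Gamma'$ from $\Gamma-l$ by identifying all vertices of $Y$ with $p$ and discarding loops. This is a connected graph on the vertices outside $Y\cup\{l\}$.

Each vertex $w$ of $\Gamma'$ has a nonzero entry outside column $l$. That entry is not in a column $y\in Y$, since $D_{wy}=-D_{yw}=0$. So the restriction of $D$ to $\Gamma'$ has no zero row. By induction, $\Gamma'$ has a nonempty matching with vertex set $T$ and $\det D[T]\ne0$.

If all edges of this matching belong to $\Gamma$, we are done. Otherwise exactly one does not. It has the form $pw$, where $w$ is adjacent in $\Gamma$ to some $y\in Y$. Replace it by the two edges $pl$ and $yw$. Row $y$ and column $y$ each have a single nonzero entry, so

$$\det D[T\cup\{y,l\}]=D_{yl}^{\,2}\det D[T]\ne0. \qquad∎$$

*Proof of Theorem 6.1.* By Theorem 5.1 we may assume that the network is critical, so $k=2\nu+1\ge3$. We use the exterior-algebra description of matroid parity (Lovász, 1979). Give each edge an arbitrary orientation, and let

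$$\Omega=\sum_{uv\in E}t_{uv}\,\phi(u)\wedge\phi(v).$$

Identify $\bigwedge^kX$ with $\mathbb R$, and define a linear functional on $X$ by $\eta(a)=a\wedge\Omega^\nu$. For each vertex $v$, the value $\eta(\phi(v))$ is a polynomial in the $t_{uv}$. It is not identically zero, because the $\nu$ edges supplied by criticality give a monomial with nonzero coefficient. Fix real values of the $t_{uv}$ for which all these polynomials are nonzero.

Since $\Omega^\nu\ne0$, we can write $\Omega=\sum_{j=1}^\nu a_j\wedge a_j'$, where the $a_j$ and $a_j'$ form a basis of the hyperplane $H=\ker\eta$. Let $\omega$ be the nondegenerate skew-symmetric form on $H$ with $\omega(a_j,a_j')=1$ and all other pairings of basis vectors zero, apart from $\omega(a_j',a_j)=-1$. For $w_1,\dots,w_{2m}\in H$ with $m\le\nu$,

$$w_1\wedge\dots\wedge w_{2m}\wedge\frac{\Omega^{\nu-m}}{(\nu-m)!}=\operatorname{Pf}\big(\omega(w_i,w_j)\big)\,\frac{\Omega^\nu}{\nu!}. \tag{7}$$

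Indeed, both sides are alternating and multilinear in the $w_i$. On basis vectors they vanish unless the $w_i$ consist of $m$ complete pairs $a_j,a_j'$, and in that case they agree.

For each proper edge $e=uv$, put

$$d_e=\frac{\phi(u)}{\eta(\phi(u))}-\frac{\phi(v)}{\eta(\phi(v))}\in H .$$

This vector is nonzero, because distinct vectors with coordinate sum $1$ are not proportional. The points $\phi(v)/\eta(\phi(v))$ lie on the affine hyperplane $\eta=1$ and span $X$, so their differences span $H$. As $G$ is connected, the $d_e$ span $H$. Since $\omega$ is nondegenerate, the skew-symmetric matrix $D=(\omega(d_e,d_f))$ has no zero row.

Let $\Gamma$ be the graph whose vertices are the proper edges, two being adjacent when they share an end. It is nonempty because $k\ge2$, and it is connected by Lemma 6.2. Lemma 6.3 gives proper edges $e_1,f_1,\dots,e_m,f_m$, with $m\ge1$, such that $e_i$ and $f_i$ share an end $v_i$ and the corresponding submatrix of $D$ is nonsingular. In particular $m\le\nu$. By (7), and because $\eta(\phi(v_1))\ne0$,

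$$\big(\phi(v_1)\wedge d_{e_1}\wedge d_{f_1}\big)\wedge\bigwedge_{i=2}^m\big(d_{e_i}\wedge d_{f_i}\big)\wedge\Omega^{\nu-m}\ne0. \tag{8}$$

The network is two-way, so $N[v_i]$ contains the ends of both $e_i$ and $f_i$. Thus the first three vectors in (8) lie in $\langle N[v_1]\rangle$. Each of the remaining $\nu-1$ factors of degree two is a linear combination of products $\phi(u)\wedge\phi(w)$ over visible pairs $\{u,w\}$. When we expand these factors, some term is nonzero. Hence $\langle N[v_1]\rangle$ and $\nu-1$ visible pairs together span $X$. A sensor at $v_1$ and one for each pair determine the flow. ∎

The number $\nu$ depends on the turning ratios, but it has a purely topological upper bound. It also has an interpretation in terms of **road counters**, each of which measures both directions of a single two-way road.

**Corollary 6.4.** *Consider a two-way network with $k\ge2$ centroids and positive turning ratios. Let $\mu$ be the largest number of vertex-disjoint paths, each joining two distinct centroids. Let $\rho$ be the least number of road counters that determine the flow. Then*

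$$\sigma\le\mu\qquad\text{and}\qquad\sigma+\rho\le k .$$

*Proof.* A theorem of Gallai (1961) states that

$$\mu=\min_{T\subseteq V}\Big(|T|+\sum_C\big\lfloor|B\cap C|/2\big\rfloor\Big),$$

where $C$ runs over the components of $G-T$. Take a minimizing $T$, and use $K=\langle T\rangle$ in (4) with $K_0=\{0\}$. Put the edges meeting each component $C$ in one class, and the edges inside $T$ in a further class. By (3), the class of $C$ has rank at most $|B\cap C|$ modulo $K$, and the last class has rank zero. So $\nu\le\mu$.

A road counter on $uv$ reveals exactly $x_u$ and $x_v$. By the proof of Lemma 4.1 and by Lemma 4.4, $\rho=k-\nu$. Both claims now follow from Theorem 6.1. ∎

When $B=V$, the first inequality is the classical fact that the domination number of a connected graph with an edge is at most its matching number.

## 7 Applications to traffic sensor placement

Although finding an optimal placement is NP-hard, a planner can compute one that meets our bounds.

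**Theorem 7.1.** *Given a network with positive rational turning ratios, a set of at most $\lceil k/2\rceil$ sensors that determines the flow can be found in deterministic polynomial time. If the network is two-way and $k\ge2$, such a set of size at most $\nu\le\mu$ can be found.*

*Proof.* The vectors $\pi$ and $\phi(v)$ and the matrices in Lemma 5.2 come from rational linear systems. Linear matroid intersection and linear matroid parity are solvable in polynomial time (Edmonds, 1970; Lovász, 1981; see Schrijver, 2003). By Lemma 4.4, so is finding a smallest family of given pairs that spans $X$ modulo a given subspace. Every subspace used below is spanned by vectors $\phi(v)$, so all inputs have polynomial size.

1. Starting from $K_0=\{0\}$, add vectors $\phi(v)$ to $K_0$ one at a time, keeping it tight, until none can be added. Subspaces of tight subspaces are tight, so the result is maximal in the sense of Lemma 5.3.
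2. If $K_0\ne\{0\}$, find $M_0$ as in Lemma 5.2. Then find a smallest set of edges spanning $X$ modulo $\langle N[M_0]\rangle$, and add a sensor for each. By Lemma 5.3, the total is at most $\nu$.
3. If $K_0=\{0\}$, take a smallest set of edges spanning $X$, and place a sensor for each. This uses $k-\nu=\lceil k/2\rceil$ sensors at most, which equals $\nu$ if $k$ is even.
4. If $K_0=\{0\}$, the network is two-way and $k\ge3$ is odd, replace step 3 as follows. For each vertex $v$, find a smallest family of visible pairs spanning $X$ modulo $\langle N[v]\rangle$. By the proof of Theorem 6.1, some $v$ needs at most $\nu-1$ pairs. Place a sensor at $v$ and one for each pair. ∎

Allowing one-way streets also lets us treat a more detailed traffic model, in which a driver's choice depends on the road by which the driver arrived. Suppose we know the fraction of the traffic on each arc that continues onto each following arc, with fraction zero for prohibited turns such as U-turns. Suppose also that traffic is created or absorbed only on $k$ designated arcs.

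Form a new directed graph whose vertices are the arcs and whose arcs are the turns of positive fraction. If this graph is strongly connected, Theorem 5.1 applies to it and selects at most $\lceil k/2\rceil$ arcs of the original network. A sensor at the tail of a selected arc measures that arc and every arc feeding it. So $\lceil k/2\rceil$ monitored intersections suffice in this model as well.

## 8 Conclusions

We have determined the largest number of sensors that $k\ge2$ centroids can require under positive turning ratios. It is $\lfloor k/2\rfloor$ for connected two-way networks and $\lceil k/2\rceil$ for strongly connected networks. The cancellations found by Morrison and Martonosi can defeat a particular placement, and they can raise the optimum all the way to this bound. They cannot raise it further, and on a two-way network they cannot raise it above the number of disjoint paths joining pairs of centroids. A planner who places sensors using the values of the turning ratios therefore needs, in the worst case, about half as many as one who uses only the map.
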